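# Estimating spectral clustering distances from fewer filtered random signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distances used by spectral clustering can be estimated with accuracy $\zeta$ by low-pass filtering $O(\zeta^{-2}\log N)$ random signals on the graph. We show that an eigengap lowers the exponent of $\zeta$. From the same filtered signals we build a new estimator that is, with high probability, at least as accurate as the usual one on every pair of nodes. If $\lambda_{k+1}/\lambda_k$ is at least a constant larger than 2, it recovers the distance matrix with relative Frobenius error $\zeta$ from $O(\zeta^{-p}\log k)$ signals, where $p<2$ and $p$ tends to 1 as the ratio grows. On well-clustered graphs, $O(\zeta^{-1}\log N)$ signals give every distance up to $\zeta$ times the largest feature norm. The threshold 2 and the limiting exponent 1 are both optimal, even for adaptively chosen signals.

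**Index Terms:** spectral clustering, graph filtering, Johnson-Lindenstrauss lemma, eigengap

## 1. Introduction

Spectral clustering represents the $N$ nodes of a graph by their coordinates in the first $k$ eigenvectors of the Laplacian, and groups them according to the resulting distances $D_{ij}$. Tremblay, Puy, Borgnat, Gribonval and Vandergheynst [1], and independently Ramasamy and Madhow [2], showed that the eigenvectors need not be computed. By the Johnson-Lindenstrauss (JL) lemma, $O(\zeta^{-2}\log N)$ low-pass filtered random signals give all the $D_{ij}$ with relative error $\zeta$.

This result was later extended to normalized features and polynomial filters [3]. If only $k$-means costs matter, $\log N$ can be replaced by $\log(k/\zeta)$ [4, 5]. With $k$ signals the distances can be recovered exactly [6]. Below $k$ signals, all the guarantees we know of keep the factor $\zeta^{-2}$. It is inherent to JL embeddings [7, 8]: even $k$ equidistant points need $\Omega(\min\{k,\zeta^{-2}\})$ dimensions [9].

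Faster rates are known for two neighbouring problems. Deflation [10, 11] helps for matrices with a decaying spectrum, but the ideal low-pass filter has $k$ equal nonzero eigenvalues. Effective resistances in expanders can be estimated at rate $\zeta^{-1}$ through $\ell_1$ bounds [12], which is the work closest in spirit to ours.

We show that the factor $\zeta^{-2}$ can be beaten without changing the signals or the filter. Under exactly the hypothesis of [1], Theorem 1 gives the conclusion of [1] together with a second error bound, of higher order. On well-clustered graphs the new error is the square of the old one, at the scale of the feature norms. Theorem 2 gives an exponent below 2, with no dependence on $N$, as soon as the ratio $\lambda_{k+1}/\lambda_k$ exceeds 2. Theorem 3 shows that no method can do so at ratio 2.

The idea is that the filter matrix is its own Gram matrix. Estimating inner products of its columns therefore estimates the columns themselves, and these estimates reduce the variance of the next batch of signals. The ingredients are covariance thresholding [13] and control variates for random projections [14]. The iteration gains accuracy because an eigengap makes the filter matrix compressible. Decay of gapped projectors with graph distance is classical [15], but we need bounds that are independent of the size and geometry of the graph.

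Section 2 fixes notation. Section 3 proves the compressibility bounds. Section 4 describes and analyses the estimator. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Background

### 2.1. The spectral clustering distance

Consider a connected undirected graph on $N$ nodes with weights $W_{ij}\ge0$. Its combinatorial Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Fix $2\le k<N$ with $\lambda_k<\lambda_{k+1}$, and let $U\in\mathbb R^{N\times k}$ contain the first $k$ orthonormal eigenvectors. Node $i$ has feature vector $f_i=U^\top\delta_i$, and $D_{ij}=\|f_i-f_j\|$.

The ideal low-pass filter is the projector $H=UU^\top$. We write $n_i=\|f_i\|=\|H\delta_i\|$ and $\nu=\max_i n_i\le1$. Then
$$u^\top Hv=\langle Hu,Hv\rangle,\qquad \|n\|^2=k,\qquad \|D\|_F^2=2N(k-1)\ge Nk. \tag{1}$$
For matrices, $\|\cdot\|$ is the operator norm and $\circ$ is the entrywise product. A matrix is *stochastic* if it is nonnegative and its rows sum to 1. The heat kernels $e^{-sL}$ and the resolvents $(I+sL)^{-1}$ are stochastic for $s\ge0$.

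### 2.2. Filtering random signals

Call $S\in\mathbb R^{N\times m}$ *Gaussian* if its entries are independent $\mathcal N(0,1/m)$ variables. Set $\mathcal B_S(x,y)=\langle S^\top x,S^\top y\rangle-\langle x,y\rangle$. The standard chi-square bound states that for $0<\gamma<1$,
$$\mathbb P\big(|\mathcal B_S(x,x)|>\gamma\|x\|^2\big)\le2\exp\big(-\tfrac m2(\gamma^2/2-\gamma^3/3)\big). \tag{2}$$
For $\gamma\le1/2$ this is at most $2e^{-m\gamma^2/6}$. By polarization, $|\mathcal B_S(x,y)|\le\gamma\|x\|\|y\|$ then fails with probability at most $4e^{-m\gamma^2/6}$.

Let $R\in\mathbb R^{N\times\eta}$ be Gaussian, and let $\tilde D_{ij}$ be the distance between rows $i$ and $j$ of $HR$. For $0<\epsilon<1$ and $\beta>0$, set
$$\eta_0=\frac{4+2\beta}{\epsilon^2/2-\epsilon^3/3}\log N .$$
The Proposition of [1] states that if $\eta\ge\eta_0$, then with probability at least $1-N^{-\beta}$,
$$(1-\epsilon)D_{ij}^2\le\tilde D_{ij}^2\le(1+\epsilon)D_{ij}^2\quad\text{for all }i,j. \tag{3}$$
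Summing (2) over the $N(N-1)/2$ pairs shows that the failure probability is in fact at most $N^{-\beta}-N^{-1-\beta}$.

### 2.3. Measuring the eigengap

Our main hypothesis has the form $\lambda_k\le\rho\lambda_{k+1}$. We also use the parameter of [16], adapted to the combinatorial Laplacian:
$$\Upsilon=\frac{\lambda_{k+1}}{\varphi},\qquad \varphi=\min_{V_1,\dots,V_k}\ \max_c\ \frac1{|V_c|}\sum_{i\in V_c,\,j\notin V_c}W_{ij}.$$
The minimum is over partitions of the nodes into $k$ nonempty sets. The graph is well clustered when $\Upsilon$ is large.

## 3. Compressibility of the ideal low-pass filter

For nonnegative vectors $x,\ell\in\mathbb R^N$, clip the entries of $H$ as follows:
$$Q_{ij}=\operatorname{sign}(H_{ij})\min\{|H_{ij}|,\ x_i\ell_j+\ell_ix_j\}.$$
Let $\psi(x,\ell)\in\mathbb R^N$ be the vector of Euclidean norms of the rows of $Q$. It is nondecreasing in $x$ and $\ell$, and it measures what is lost when $H$ is thresholded at these levels. We want the following inequalities to hold for all $x,\ell$:
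$$\|\psi(x,\ell)\|_\infty^{1+\alpha}\le K\big(\|x\|_\infty\|\ell\|_\infty\big)^{\alpha}, \tag{4}$$
$$\big(\|\psi(x,\ell)\|/\sqrt k\big)^{1+\alpha}\le K\big(\|x\|\|\ell\|/k\big)^{\alpha}. \tag{5}$$

**Proposition.**

*(a) If $\lambda_k\le\rho\lambda_{k+1}$ with $\rho<1$, then (4) holds for some $\alpha\in(0,1)$ and $K\ge1$ depending only on $\rho$.*

*(b) If $\lambda_k\le\rho\lambda_{k+1}$ with $\rho<1/2$, then (5) holds for some $\alpha\in(0,1)$ and $K\ge1$ depending only on $\rho$.*

*(c) If $\Upsilon>1000$, then (4) and (5) hold with $\alpha=1-1000/\Upsilon$ and $K=6$.*

*In (a) and (b), as $\rho\to0$, $K$ stays bounded and $\alpha=1-O(1/\log(1/\rho))$.*

The rest of this section is the proof.

### 3.1. Two interpolation norms

Let $\|A\|_{\rm abs}$ be the operator norm of $(|A_{ij}|)$, and let $\|A\|_{\rm sum}$ be the largest absolute row or column sum of $A$. Both are submultiplicative, and $\|A\|\le\|A\|_{\rm abs}\le\|A\|_{\rm sum}$. For $0<\theta<1$ define
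$$\|A\|_\theta=\inf\sum_m\|A_m\|^\theta\|A_m\|_{\rm sum}^{1-\theta},\qquad [A]_\theta=\inf\sum_m\Big(\frac{\|A_m\|_F}{\sqrt k}\Big)^{\theta}\|A_m\|_{\rm abs}^{1-\theta},$$
with infima over finite decompositions $A=\sum_mA_m$. These are norms of real interpolation type [17]. Multiplying decompositions term by term gives
$$\|AB\|_\theta\le\|A\|_\theta\|B\|_\theta,\qquad \max\{[AB]_\theta,[BA]_\theta\}\le\|A\|_\theta[B]_\theta. \tag{6}$$
Also $\|A\|\le\|A\|_\theta\le\|A\|_{\rm sum}$.

**Lemma 1.** *Inequality (4) holds with $\alpha=1-\theta$ and $K=2\|H\|_\theta$. Moreover, put $q=\|\psi(x,\ell)\|/\sqrt k\le1$ and $s=\|x\|\|\ell\|/k$. Then for every matrix $Z$,*
$$q^2\le q\,\|H-Z\|_F/\sqrt k+2[Z]_\theta\,q^\theta s^{1-\theta}. \tag{7}$$

*Proof.* Every matrix $A$ satisfies
$$\Big|\sum_jA_{ij}Q_{ij}\Big|\le\min\big\{\|A\|\psi_i,\ 2\|A\|_{\rm sum}\|x\|_\infty\|\ell\|_\infty\big\}.$$
Bound the minimum by the geometric mean with weights $\theta$ and $1-\theta$, and sum over a decomposition of $H$. Since $Q_{ij}^2\le H_{ij}Q_{ij}$, we get
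$$\psi_i^2\le2\|H\|_\theta\,\psi_i^\theta(\|x\|_\infty\|\ell\|_\infty)^{1-\theta},$$
which gives (4). Similarly,
$$|\langle A,Q\rangle|/k\le\min\{q\|A\|_F/\sqrt k,\ 2s\|A\|_{\rm abs}\}.$$
Now use $kq^2\le\langle H-Z,Q\rangle+\langle Z,Q\rangle$ and decompose $Z$. ∎

**Lemma 2.** *Let $M$ be a stochastic matrix that is a function of $L$. Suppose that its eigenvalues exceed $1/2$ on the range of $H$ and are below $1/2$ on the kernel of $H$. If $\|M-M^2\|_\theta\le\xi<1/4$, then*
$$\|H-M\|_\theta\le\tfrac32\big((1-4\xi)^{-1/2}-1\big).$$

*Proof.* We use the classical series for the sign function (see for instance [18]). Since $1-4(\mu-\mu^2)=(2\mu-1)^2$, one checks on each eigenvector that
$$H-M=(M-\tfrac12I)\sum_{m\ge1}\binom{2m}{m}(M-M^2)^m.$$
Apply (6) and $\|M-\frac12I\|_\theta\le\frac32$. ∎

### 3.2. An arbitrary gap: proof of (a)

This step follows the principle that a spectral gap persists on nearby interpolation spaces [19]. Take $M=(I+L/\sqrt{\lambda_k\lambda_{k+1}})^{-1}$. Its eigenvalues are $1/(1+v)$, with $v\le\sqrt\rho$ on the range of $H$ and $v\ge1/\sqrt\rho$ on its kernel. Hence
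$$4\|M-M^2\|\le\kappa:=\frac{4\sqrt\rho}{(1+\sqrt\rho)^2}<1,\qquad4\|M-M^2\|_{\rm sum}\le8.$$
Define $\theta\in(0,1)$ by $\kappa^\theta8^{1-\theta}=(1+\kappa)/2$. Lemma 2 gives
$$\|H\|_\theta\le K_0:=3/\sqrt{1-\kappa},$$
and Lemma 1 gives (4). As $\rho\to0$, $K_0$ stays bounded and $\theta\le\log16/\log(8/\kappa)=O(1/\log(1/\rho))$. ∎

### 3.3. A ratio above two: proof of (b)

Keep $\theta$ and $K_0$ from Section 3.2, and put $\Lambda=8K_0^6$. We write $H$ as a compressible part plus a remainder $\Sigma$, and shrink the remainder repeatedly.

**Lemma 3.** *For every $\Sigma$ with $0\preceq\Sigma\preceq H$, there is $\Sigma'$ with $0\preceq\Sigma'\preceq H$ such that*
$$\operatorname{tr}\Sigma'\le2\rho\operatorname{tr}\Sigma,\qquad1+[H-\Sigma']_\theta\le\Lambda\big(1+[H-\Sigma]_\theta\big).$$

*Proof.* Let $g_i=\Sigma^{1/2}\delta_i$. As in [20], we pass to the directions $\bar g_i=g_i/\|g_i\|$, with $\bar g_i=0$ if $g_i=0$. The matrix $\Gamma_{ij}=\langle\bar g_i,\bar g_j\rangle$ is positive semidefinite with diagonal at most 1. By Schur's theorems [21], the map $A\mapsto A\circ\Gamma$ preserves positive semidefiniteness and does not increase the operator norm. Since $|\Gamma_{ij}|\le1$, it increases neither $\|\cdot\|_\theta$ nor $[\cdot]_\theta$.

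The matrix $B=\Sigma\circ\Gamma$ is the Gram matrix of the vectors $F_i=g_i\otimes\bar g_i$, and $\operatorname{tr}B=\operatorname{tr}\Sigma$. Using $1-c^2\le2(1-c)$,
$$\|F_i-F_j\|^2=(\|g_i\|-\|g_j\|)^2+2\|g_i\|\|g_j\|(1-\Gamma_{ij}^2)\le2\|g_i-g_j\|^2.$$
Summing over the weighted edges gives $\operatorname{tr}(LB)\le2\operatorname{tr}(L\Sigma)\le2\lambda_k\operatorname{tr}\Sigma$. As $I-H\preceq L/\lambda_{k+1}$, it follows that $\operatorname{tr}(HB)\ge(1-2\rho)\operatorname{tr}\Sigma$.

Set $Y=H(H\circ\Gamma)H$, so that $0\preceq Y\preceq H$. We have
$$\operatorname{tr}(\Sigma Y)=\sum_{i,j}\Sigma_{ij}H_{ij}\Gamma_{ij}=\operatorname{tr}(HB).$$
Define $\Sigma'=(H-Y)\Sigma(H-Y)$. Then $0\preceq\Sigma'\preceq H$, and $(H-Y)^2\preceq H-Y$ gives
$$\operatorname{tr}\Sigma'\le\operatorname{tr}(\Sigma(H-Y))\le2\rho\operatorname{tr}\Sigma.$$

For the second claim, note that $B_{ij}=\|g_i\|\|g_j\|\Gamma_{ij}^2\ge0$. Thus $\|B\|_{\rm abs}=\|B\|\le1$. Also $\|B\|_F\le\sqrt k$, so $[B]_\theta\le1$. With $Z=H-\Sigma$ we have $H\circ\Gamma=B+Z\circ\Gamma$, and (6) gives
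$$[Y]_\theta\le K_0^2(1+[Z]_\theta),\qquad\|Y\|_\theta\le K_0^3.$$
Finally, $H-\Sigma'=(2I-Y)Y+(I-Y)Z(I-Y)$. By (6), $[H-\Sigma']_\theta\le7K_0^6(1+[Z]_\theta)$. ∎

Apply Lemma 3 $t$ times, starting from $\Sigma=H$. Since $\|\Sigma\|_F^2\le\operatorname{tr}\Sigma$ at each step, we obtain a matrix $Z_t$ with
$$[Z_t]_\theta\le\Lambda^t,\qquad\|H-Z_t\|_F^2\le(2\rho)^tk.$$
In (7), assume $q>0$ and take $Z=Z_t$ for the least $t$ such that $(2\rho)^{t/2}\le q/2$. Then $\Lambda^t\le\Lambda(2/q)^\omega$, where $\omega=2\log\Lambda/\log\frac1{2\rho}$. Therefore
$$q^{2-\theta+\omega}\le2^{2+\omega}\Lambda\,s^{1-\theta}.$$
Raising this to the power $1/(1+\omega)$ proves (5) with $\alpha=(1-\theta)/(1+\omega)$ and $K=4\Lambda$. As $\rho\to0$, $\Lambda$ stays bounded and $\omega=O(1/\log(1/\rho))$. ∎

### 3.4. Well-clustered graphs: proof of (c)

Let $\Phi\in\{0,1\}^{N\times k}$ be the indicator matrix of a partition attaining $\varphi$. Every $y$ in its range satisfies $y^\top Ly\le2\varphi\|y\|^2$. Hence $\lambda_k\le2\varphi$, and $\|(I-H)y\|^2\le2\|y\|^2/\Upsilon$. In particular $\|(I-H)y\|\le\|Hy\|$, so $H$ maps the range of $\Phi$ bijectively onto its own range.

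Take $\theta=1000/\Upsilon$ and $M=e^{-L/(200\varphi)}$. The eigenvalues of $M$ are at least $e^{-1/100}$ on the range of $H$, and at most $e^{-\Upsilon/200}$ on its kernel. Consider the Nyström approximation
$$Z=M\Phi(\Phi^\top M\Phi)^{-1}\Phi^\top M.$$
It satisfies $x^\top(M-Z)x=\min_y(x-y)^\top M(x-y)$, with $y$ in the range of $\Phi$. Choosing $y$ with $Hy=Hx$ gives $\|x-y\|\le\|(I-H)x\|+\|Hx\|\le\sqrt2\|x\|$. Thus
$$0\preceq Z\preceq M,\qquad\|M-Z\|\le2e^{-\Upsilon/200}.$$

Let $\Psi=(\Phi^\top\Phi)^{-1}\Phi^\top$ and $G_j=\Psi M^j\Phi$ for $j=1,2$. The matrices $\Phi$, $\Psi$ and $G_j$ are stochastic. Since $e^{-v}\ge1-v$, the diagonal entries of $G_j$ are at least $1-j/200$. The absolute row sums of $I-G_j$ are therefore at most $j/100$, and those of $G_1^{-1}$ are at most $1/0.99$. The symmetric matrices
$$Z=M\Phi G_1^{-1}\Psi M,\qquad Z-Z^2=M\Phi G_1^{-1}(G_1-G_2)G_1^{-1}\Psi M$$
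consequently satisfy $\|Z\|_{\rm sum}\le1.02$ and $\|Z-Z^2\|_{\rm sum}\le0.031$.

It follows that $\|M-Z\|_\theta\le2.02e^{-5}<0.014$. From
$$M-M^2=(Z-Z^2)+(M-Z)-M(M-Z)-(M-Z)Z$$
we get $\|M-M^2\|_\theta\le0.075$. Lemma 2 gives $\|H-M\|_\theta\le0.3$, so $\|H\|_\theta\le4/3$ and $\|H-Z\|_\theta\le1/3$.

Since $Z$ has rank $k$ and $\|Z\|\le1$, we have $[Z]_\theta\le1.02$. The identity $H=HZ\,(I-(H-Z))^{-1}$, the Neumann series and (6) give $[H]_\theta\le\frac43\cdot1.02\cdot\frac32<3$. Lemma 1, with $Z=H$ in (7), completes the proof of the Proposition. ∎

## 4. Distance estimation with fewer signals

### 4.1. Algorithm

The inputs are $R$, the filtered signals $HR$, and an integer $b\ge1$. If $\eta\ge k$, the columns of $HR$ almost surely span the range of $H$, and we return the exact distances as in [6]. From now on $\eta<k$.

Let $\gamma_t=2^{-t}$, and let $T\ge0$ be the largest integer with $b(4+\dots+4^T)\le\eta$. By maximality,
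$$\gamma_T^2<16b/(3\eta). \tag{8}$$
If $T=0$, return $\hat D=\tilde D$. Otherwise, start from the $N\times N$ matrix $A=0$ and perform the following steps for $t=1,\dots,T$, with $\gamma=\gamma_t$.

1. Take the next $4^tb$ columns of $R$ and rescale them into a Gaussian matrix $S$, so that $HS$ is known. Draw a fresh Gaussian matrix $S'$ with $16^tb$ columns. It is never filtered.
2. For a vector $u$, write $y_u=(HS)^\top u$, $z_u=(AS)^\top u$ and $z'_u=(AS')^\top u$. Put $\hat r_u=\|y_u-z_u\|$ and $\hat\ell_u=\|y_u\|+\|z_u\|$.
3. Let $I_t(u,v)$ be the closed interval with centre
$$X=\langle y_u,y_v\rangle-\langle z_u,z_v\rangle+\langle z'_u,z'_v\rangle$$
and radius $2\gamma(\hat r_u\hat\ell_v+\hat\ell_u\hat r_v+\gamma\hat\ell_u\hat\ell_v)$.
4. If $t<T$, simultaneously replace each $A_{ij}$ by the point of $I_t(\delta_i,\delta_j)$ closest to $0$. The matrix $A$ stays symmetric.
5. If $t=T$, let $\hat D_{ij}^2$ be the point of $I_T(\delta_i-\delta_j,\delta_i-\delta_j)$ closest to $\tilde D_{ij}^2$, replaced by $0$ if it is negative.

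The algorithm does not need to know $\rho$ or $\Upsilon$.

### 4.2. Analysis of one round

For the matrix $A$ at the start of a round, put $r_u=\|(H-A)u\|$ and $\ell_u=\|Hu\|+\|Au\|$. When $u=\delta_i$ we write $r_i$ and $\ell_i$, which defines vectors $r,\ell\in\mathbb R^N$.

**Lemma 4.** *Fix $u,v$ and condition on the earlier rounds. With probability at least $1-24e^{-b/6}$, the interval $I_t(u,v)$ contains $u^\top Hv$ and has length at most $6\gamma m$, where*
$$m=r_u\ell_v+\ell_ur_v+\gamma\ell_u\ell_v.$$

*Proof.* By (1),
$$X-u^\top Hv=\mathcal B_S((H-A)u,Hv)+\mathcal B_S(Au,(H-A)v)+\mathcal B_{S'}(Au,Av).$$
The matrices $S$ and $S'$ are independent of $A$. Apply Section 2.2 to the three terms, with tolerances $\gamma$, $\gamma$ and $\gamma^2$. This gives $|X-u^\top Hv|\le\gamma m$.

Apply (2), with tolerance $\gamma$, to the images of $u$ and $v$ under $H$, $A$ and $H-A$. The radius then lies between $2\gamma(1-\gamma)m\ge\gamma m$ and $2\gamma(1+\gamma)m\le3\gamma m$. The failure probabilities add up to at most $(3\cdot4+6\cdot2)e^{-b/6}$. ∎

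Call a pair $(i,j)$ *good* in round $t$ if the interval used for it satisfies the conclusion of Lemma 4, and *bad* otherwise.

For a good pair in a round $t<T$, the new entry lies between $0$ and $H_{ij}$, and
$$|H_{ij}-A^{\rm new}_{ij}|\le\min\{|H_{ij}|,\ x_i\ell_j+\ell_ix_j\},\qquad x=6\gamma r+3\gamma^2\ell. \tag{9}$$

For a good pair in round $T$, $\hat D_{ij}$ lies between $\tilde D_{ij}$ and $D_{ij}$. With $\Delta_{ij}=(|\tilde D_{ij}-D_{ij}|-\gamma_TD_{ij})_+$, we also have
$$|\hat D_{ij}-D_{ij}|\le54\gamma_T(r_i+r_j+\gamma_TD_{ij})+\Delta_{ij}. \tag{10}$$
To see this, let $u=\delta_i-\delta_j$, so that $r_u\le r_i+r_j$.

- If $r_u\le D_{ij}$, then $\ell_u\le3D_{ij}$. Hence $|\hat D_{ij}^2-D_{ij}^2|\le54\gamma_TD_{ij}(r_u+\gamma_TD_{ij})$, which implies (10).
- If $r_u>D_{ij}$, then $|\hat D_{ij}-D_{ij}|\le|\tilde D_{ij}-D_{ij}|\le\gamma_Tr_u+\Delta_{ij}$.

Since $\eta\ge4^Tb$, (2) shows that $\Delta_{ij}=0$ except with probability at most $2e^{-b/6}$.

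**Lemma 5.** *Let $K,c\ge1$ and $0<\alpha\le1$. Suppose that nonnegative numbers $\sigma_t$ satisfy $\sigma_0\le1$ and*
$$\sigma_t^{1+\alpha}\le K\big(c\gamma_t(\sigma_{t-1}+\gamma_t)\big)^\alpha.$$
*Then $\sigma_t\le3cK\gamma_t^\alpha$.*

*Proof.* Put $B=3cK$. By induction, $\sigma_{t-1}+\gamma_t\le3B\gamma_t^\alpha$. Hence $\sigma_t^{1+\alpha}\le K(3cB)^\alpha\gamma_t^{\alpha(1+\alpha)}\le(B\gamma_t^\alpha)^{1+\alpha}$. ∎

### 4.3. A guarantee for all pairs

**Theorem 1.** *Let $0<\epsilon<1$, $\beta>0$ and $\eta\ge\eta_0$, and run the algorithm with $b=\lceil6(8+\beta)\log N\rceil$. There is a nonrandom vector $w\ge0$ such that, with probability at least $1-N^{-\beta}$, the following holds for all $i,j$. The estimate $\hat D_{ij}$ lies between $\tilde D_{ij}$ and $D_{ij}$, and*
$$(1-\epsilon)D_{ij}^2\le\hat D_{ij}^2\le(1+\epsilon)D_{ij}^2,\qquad|\hat D_{ij}-D_{ij}|\le\epsilon(w_i+w_j).$$
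*The vector $w$ satisfies the following bounds.*

*(a) If $\lambda_k\le\rho\lambda_{k+1}$ with $\rho<1$, then $\|w\|_\infty\le C(\epsilon\nu)^\alpha$.*

*(b) If $\lambda_k\le\rho\lambda_{k+1}$ with $\rho<1/2$, then $\|w\|\le C\epsilon^\alpha\sqrt k$. In particular, $\|\hat D-D\|_F\le2C\epsilon^{1+\alpha}\|D\|_F$.*

*(c) If $\Upsilon>1000$, both bounds hold with $\alpha=1-1000/\Upsilon$ and an absolute constant $C$.*

*In (a) and (b), $C$ and $\alpha>0$ depend only on $\rho$. As $\rho\to0$, $C$ stays bounded and $\alpha\to1$.*

*Proof.* If $\eta\ge k$, take $w=0$. Otherwise, (8) together with $b\le7(8+\beta)\log N$ and $\eta\ge(8+4\beta)\epsilon^{-2}\log N$ gives $\gamma_T\le7\epsilon$. If $T=0$, then $\epsilon\ge1/7$, and the theorem follows from (3) with $w=n$.

Let $T\ge1$, and note that $T\le N$. The probability that some pair is bad in some round, or that some $\Delta_{ij}$ is nonzero, is at most $26N^3e^{-b/6}\le N^{-1-\beta}$. By Section 2.2, with probability at least $1-N^{-\beta}$ none of this happens and (3) holds. On this event $\hat D_{ij}$ lies between $\tilde D_{ij}$ and $D_{ij}$, so it inherits (3).

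Each $A_{ij}$ stays between $0$ and $H_{ij}$, so $\ell\le2n$ throughout. Define nonrandom vectors by
$$e^{(0)}=n,\qquad e^{(t)}=\psi\big(6\gamma_t(e^{(t-1)}+\gamma_tn),\,2n\big).$$
By (9) and induction, $r\le e^{(t)}$ after round $t<T$. By (10), the additive bound holds with
$$w=378\,(e^{(T-1)}+\gamma_Tn).$$

If (4) holds, then $\sigma_t=\|e^{(t)}\|_\infty/\nu^\alpha$ satisfies the hypothesis of Lemma 5 with $c=12$, because $\nu\le1$. If (5) holds, so does $\sigma_t=\|e^{(t)}\|/\sqrt k$. Since $\gamma_{T-1}\le14\epsilon$, the Proposition gives the stated bounds on $w$, with $C=O(K)$. The Frobenius bound follows from $\sum_{i,j}(w_i+w_j)^2\le4N\|w\|^2$ and (1). ∎

**Consequence:** Take $\beta=1$ and suppose that $\Upsilon\ge1000\log N$, the analogue of the regime studied in [5]. When $\eta<k$ we have $\epsilon\nu\ge N^{-1/2}$, so $(\epsilon\nu)^\alpha=O(\epsilon\nu)$. Every distance is then known within $O(\epsilon^2\nu)$, whereas (3) gives $O(\epsilon\nu)$ for pairs at distance of order $\nu$. Accuracy $\zeta\nu$ on all pairs thus takes $O(\zeta^{-1}\log N)$ signals instead of $O(\zeta^{-2}\log N)$.

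### 4.4. Removing the dependence on $N$

For the Frobenius error we can tolerate a few bad pairs.

**Theorem 2.** *Suppose that $\lambda_k\le\rho\lambda_{k+1}$ with $\rho<1/2$, and let $\alpha$ be as in part (b) of the Proposition. Run the algorithm with $b=\lceil C_0\log k\rceil$, where $C_0$ is a large enough absolute constant. For every $\eta\ge1$, with probability at least $0.9$,*
$$\|\hat D-D\|_F\le C\Big(\frac{\log k}{\eta}\Big)^{(1+\alpha)/2}\|D\|_F,$$
*where $C$ depends only on $\rho$.*

*Proof.* We may assume $\eta<k$. If $T=0$, then $\eta=O(\log k)$, and the claim follows from $\mathbb E\|\tilde D-D\|_F^2\le2\|D\|_F^2$ and Markov's inequality. Otherwise $T\le k$ and $\gamma_T\ge k^{-1/2}$. We will use the moment bound $\mathbb E\|S^\top x\|^8\le105\|x\|^8$, valid for any Gaussian matrix.

Consider a round $t<T$ that starts with $\|r\|\le2\sqrt k$, as the first one does. Since $\ell\le2n+r$, we have $\|\ell\|\le4\sqrt k$. Every pair satisfies $|H_{ij}-A_{ij}^{\rm new}|\le|H_{ij}|+|X|$, and the conditional $L^4$ norm of the right side is $O(\ell_i\ell_j)$. By Cauchy-Schwarz and Lemma 4, conditionally on the earlier rounds,
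$$\mathbb E\sum_{(i,j)\ \rm bad}(H_{ij}-A_{ij}^{\rm new})^2=O(e^{-b/12}k^2).$$
For $C_0$ large, this sum is at most 1 except with probability $1/(20k)$. By (9) we then have
$$\|r^{\rm new}\|\le\sqrt k\,\sigma_t+1\le2\sqrt k,\qquad\sigma_t:=\|\psi(x,\ell)\|/\sqrt k.$$
With probability at least $0.95$ this holds in all rounds $t<T$. Setting $\sigma_0=1$, we get $\|x\|\|\ell\|/k\le72\gamma_t(\sigma_{t-1}+\gamma_t)$. By (5) and Lemma 5, round $T$ starts with $\|r\|=O(K\gamma_T^\alpha\sqrt k)$.

In round $T$, good pairs satisfy (10). For any pair, with $u=\delta_i-\delta_j$, we have $\hat D_{ij}^2\le\max\{\tilde D_{ij}^2,X\}$. Hence
$$|\hat D_{ij}-D_{ij}|\le\big(2D_{ij}+\|y_u\|+\|z'_u\|\big)+\Delta_{ij}.$$
The bracket has conditional $L^4$ norm $O(\ell_i+\ell_j)$. The expected sum of its squares over bad pairs is therefore $O(e^{-b/12}Nk)$. The same argument gives $\mathbb E\|\Delta\|_F^2=O(e^{-b/12}Nk)$. For $C_0$ large, both sums are at most $N/k\le\gamma_T^4Nk$ except with probability $0.05$.

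Altogether $\|\hat D-D\|_F=O(K\gamma_T^{1+\alpha}\sqrt{Nk})$. We conclude with (1) and (8). ∎

**Consequence:** Relative Frobenius error $\zeta$ takes $O(\zeta^{-p}\log k)$ signals, with $p=2/(1+\alpha)<2$, whatever the number of nodes. The exponent $p$ tends to 1 as $\rho\to0$.

### 4.5. Complexity considerations

The $\eta$ filterings are those of [1] and can be run in parallel. Round $t$ takes $O(N^216^tb)$ further operations, for a total of $O(N^2\eta^2/b)$. In the well-clustered regime of Section 4.3 this is $O(N^2\zeta^{-2}\log N)$. Writing down $\tilde D$ with the number of signals that (3) prescribes for the same accuracy has the same cost. The saving is thus in the number of filterings, and it matters when $k$ is large. We have not optimized the constants, which are large.

## 5. Lower bounds

A *method with $\eta$ filterings* knows $N$ and $k$ and sees the graph only through $\eta$ products $Hx$. It may choose the signals $x$ randomly and adaptively, and it outputs an arbitrary matrix $\hat D$.

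**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\eta\ge1$, $k=4\eta+1$ and $0<\rho\le1/2$, and fix a method with $\eta$ filterings. For each item below there is a connected graph of the stated kind on which the stated event has probability at least $2/5$.*

*(a) A graph with $\lambda_{k+1}=2\lambda_k$, and the event $\|\hat D-D\|_F\ge c\,\eta^{-1/2}\|D\|_F$.*

*(b) A graph with $\lambda_k\le\rho\lambda_{k+1}$ and $\Upsilon\ge1/(2\rho)$, and the event $\|\hat D-D\|_F\ge c\rho\,\eta^{-1}(\log k)^{-1/2}\|D\|_F$.*

*(c) A graph as in (b), and the event that $|\hat D_{ij}-D_{ij}|>c\,\eta^{-1/2}D_{ij}$ for some pair.*

*Proof.* **Hiding a rotation.** We use rotation invariance, a standard tool for matrix-vector lower bounds [22]. Let $d=4\eta$ and $0<s^2\le1/2$. Let $E,E'\in\mathbb R^{N\times d}$ have columns orthogonal to the constant vector $\mathbf 1$, with
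$$E^\top E=(1-s^2)I,\qquad E'^\top E'=s^2I,\qquad E^\top E'=0.$$
For a $d\times d$ orthogonal matrix $O$, set $U_O=E+E'O$ and $H_O=\mathbf 1\mathbf 1^\top/N+U_OU_O^\top$. This is a projector of rank $k$, and we denote its distance matrix by $D_O$. It depends on $O$ only through $E'OE^\top+EO^\top E'^\top$. One filtering can thus be simulated by one product with $O$ and one with $O^\top$, and we reveal the results of these products to the method.

Fix the method's random choices and draw $O$ uniformly. Let $\mathcal K$ be the span of the vectors multiplied by $O$ and of the results of the products with $O^\top$. Then $\dim\mathcal K\le d/2$. Given all the answers, $O$ is uniform among the orthogonal matrices with the revealed restriction to $\mathcal K$. This follows by induction on the products. Indeed, conditioning a uniform element of such a coset on its value at one more vector leaves it uniform on the smaller coset, and the same applies to the transpose.

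Let $\Pi$ be the projector onto $\mathcal K$. Then $O'=O(2\Pi-I)$ has the same conditional law as $O$, and $\|O-O'\|_F^2\ge2d$. Suppose that in some seminorm $D_O$ and $D_{O'}$ are always at least $2\tau$ apart. The output is then at distance at least $\tau$ from one of them. By symmetry, it is at distance at least $\tau$ from $D_O$ with probability at least $1/2$.

Double centring of squared distances gives $-2$ times the centred Gram matrix. Hence, for two configurations of diameter at most $D_{\max}$, with centred Gram matrices $G,G'$ and distance matrices $D,D'$,
$$\|G-G'\|_F\le D_{\max}\|D-D'\|_F. \tag{11}$$
In both constructions below, the rows of $U_O$ have norm at most $2\sqrt{d/N}$. Also $\|H_O-H_{O'}\|_F\ge s\sqrt{2d}$ and $\|D_O\|_F=\sqrt{2Nd}$. By (11), with probability at least $1/2$,
$$\|\hat D-D_O\|_F\ge\frac{s}{8\sqrt d}\|D_O\|_F. \tag{12}$$
It remains to realize $H_O$ as the low-pass filter of a graph.

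**Part (a).** Let $m=d(d-1)/2$. By [23], the unit sphere of $\mathbb R^d$ contains a $2m$-design, that is, a finite set on which every polynomial of degree at most $2m$ has the same average as on the sphere. Let $v_1,\dots,v_N$ consist of such a design and its image under $O^\top$. This family is again a $2m$-design. The matrix with rows $\sqrt{d/N}\,v_i^\top$ has the form $U_O$, with $s^2=1/2$.

Take $W_{ij}$ proportional to $(1+\langle v_i,v_j\rangle)^m$, normalized so that the rows sum to 1. Loops do not affect the Laplacian, which is $L=I-W$. By the design property, the spherical harmonics of degree $l\le m$ restrict isometrically to eigenvectors of $W$, and $W$ vanishes on their orthogonal complement. The Funk-Hecke and Rodrigues formulas [24] give the eigenvalues
$$\mu_l=\frac{m!\,(m+d-2)!}{(m-l)!\,(m+l+d-2)!},$$
which decrease with $l$. The first $k=d+1$ eigenvectors of $L$ are therefore those of degrees 0 and 1, so the filter is $H_O$. Moreover,
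$$\frac{\lambda_{k+1}}{\lambda_k}=\frac{1-\mu_2}{1-\mu_1}=1+\frac{m(d+1)}{(d-1)(m+d)}=2.$$
Averaging (12) over $O$ proves (a).

**Part (b).** Let $x_1,\dots,x_k\in\mathbb R^d$ have Gram matrix $I-\mathbf 1\mathbf 1^\top/k$. Then $\sum_p x_p=0$ and $\sum_p x_px_p^\top=I$. Take the $N=k^3$ nodes $(p,q,r)\in\{1,\dots,k\}^3$, and let the corresponding row of $U_O$ be the transpose of
$$\frac1k\Big(\sqrt{1-2s^2}\,x_p+s\,x_q+s\,O^\top x_r\Big),\qquad s=\frac{\rho}{14\sqrt{k\log k}}.$$
Set $L=I-H_O+\rho(I-\mathbf 1\mathbf 1^\top/N)$. Its eigenvalues are $0$, then $\rho$ with multiplicity $d$, then $1+\rho$. It is the Laplacian of a connected graph as soon as all entries of $NH_O$ are at least $-\rho$.

Expanding the inner products shows that these entries are at least $-2s-4sk\mu$, where $\mu=\max_{p,r}|\langle x_p,O^\top x_r\rangle|$. The spherical cap bound gives $\mathbb P(\mu\ge t)\le2k^2e^{-dt^2/2}$. So with probability at least $0.9$ we have $\mu\le\sqrt{8\log k/d}$, and the entries are then at least $-14s\sqrt{k\log k}=-\rho$.

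The partition according to $p$ gives $\varphi\le2s^2+\rho\le2\rho$, so $\Upsilon\ge1/(2\rho)$. Discarding the matrices $O$ that do not define a graph, (12) holds with probability at least $2/5$ for some remaining $O$. This proves (b).

**Part (c).** In the same graphs, consider the $k^2$ nodes with $p=1$. Their centred features are $\frac sk(x_q+O^\top x_r)$, with diameter at most $4s/k$. Their Gram matrices for $O$ and $O'$ differ in Frobenius norm by
$$\frac{\sqrt2\,s^2}{k}\|O-O'\|_F\ge\frac{2s^2\sqrt d}{k}.$$
By (11), with probability at least $1/2$ the Frobenius error on these $k^4$ entries is at least $s\sqrt d/4$. Some entry then has error at least
$$\frac{s\sqrt d}{4k^2}\ge\frac{\sqrt d}{16k}D_{ij}\ge\frac{D_{ij}}{40\sqrt\eta}.$$
We conclude as in (b). ∎

**Consequence:** By (a), Theorem 2 fails at $\rho=1/2$ for every $\alpha>0$ and every method, so the threshold 2 is exact. By (b), no fixed gap allows an exponent $p<1$. By (c), the higher-order bound of Theorem 1 cannot be made purely multiplicative on all pairs, however large the gap is.

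## 6. Conclusion

Filtered random signals carry more information about the spectral clustering distances than their own Euclidean distances reveal. Using the identity $H^2=H$, we keep the guarantee of [1] and add an error bound of higher order. Uniformly in the number of nodes, and up to a factor $\log k$, the Johnson-Lindenstrauss exponent for the distance matrix can be lowered exactly when the eigenvalue ratio stays above a constant larger than 2. On well-clustered graphs the exponent drops to 1.

The best exponent for a given ratio above 2 remains open. Like the Proposition of [1], our theorems concern the ideal filter, and we have not analysed its polynomial approximation. It would also be useful to compute selected entries of $\hat D$ in time subquadratic in $N$.
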